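# Thresholding Undoes an Over-Estimated Radius in the Constrained Lasso

Claude

*Autonomous unpublished manuscript*

***Abstract*— The error of the constrained lasso grows when its radius exceeds the ℓ₁-norm of the true parameter. This paper asks whether the lost accuracy can be recovered from the estimate itself. It can: the extra error is spread over many small entries, and thresholding removes it. For a fixed design and Gaussian noise, this holds under relaxed restricted strong convexity, up to the tolerance in that condition. For designs with i.i.d. subgaussian entries and $n\ll p$, it holds for all over-estimated radii at once, including the infinite radius, at which the lasso is basis pursuit and interpolates the noise. For these designs, every estimate on the path is shown to be, entry by entry, close to a soft thresholding of one vector. Consequently, the thresholded lasso attains the minimax rates for weakly sparse parameters without access to their ℓ₁-norm, and the largest entries of basis pursuit identify the support down to the information-theoretic boundary, with the exact constant.**

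## I. Introduction

### A. Problem Formulation

We observe a design matrix $X\in\mathbb R^{n\times p}$ and the vector

$$y=X\beta^*+\sigma w,$$

where $\beta^*\in\mathbb R^p$ is unknown and $\sigma w$ is noise. The constrained lasso with radius $c\in(0,\infty]$ is

$$\hat\beta_c\in\arg\min_\beta\{\|y-X\beta\|_2:\|\beta\|_1\le c\}.\tag{1}$$

If there are several minimizers, $\hat\beta_c$ denotes any one of least ℓ₁-norm. When $X$ has rank $n$, $\hat\beta_\infty$ is therefore *basis pursuit*.

Suppose that the *slack* $\delta:=c-\|\beta^*\|_1$ is non-negative. A large slack makes $\|\hat\beta_c-\beta^*\|_2$ large. This paper asks where that error is located. If it corrupts a few entries heavily, the estimate is misleading. If it is spread thinly over many entries, then $\hat\beta_c$ still contains an optimal estimate, and the choice of $c$ matters much less than its ℓ₂-error suggests.

### B. Related Work

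Zerbib, Li, Hsieh, and Cevher [21] quantified the effect of the slack under a $(\mu,t_n)$-relaxed restricted strong convexity (RSC) condition, recalled in Section II. With $\lambda_0$ of order $\sigma\sqrt{\log p/n}$, their main theorem gives, for every index set $\mathcal S$,

$$\|\hat\beta_c-\beta^*\|_2=O\left(t_n+\frac{\lambda_0\sqrt{|\mathcal S|}}{\mu}+\sqrt{\frac{\lambda_0(\|\beta^*_{\mathcal S^c}\|_1+\delta)}{\mu}}\right).\tag{2}$$

They deduced minimax optimality for weakly sparse parameters when $\delta=0$. The loss caused by a positive slack is real [2], [5]. At $c=\infty$, for Gaussian designs, the squared error is of order $\sigma^2/\log(p/n)$ even for very sparse $\beta^*$ [9], [20].

The guarantees for the thresholded lasso in [18], and the ℓ∞-bounds in [10] and [1, Theorem 5.1], require a penalty large enough that the lasso is already accurate. So does the approximation of the lasso by soft thresholding in [8]. A large slack corresponds to smaller penalties, down to zero. Small positive penalties have been analyzed when $p/n$ stays bounded: [12] describes the empirical distribution of the entries, and [7] proves universality through entrywise bounds. Neither covers $p/n\to\infty$ or a vanishing penalty.

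The closest work is that of Saligrama and Zhao [16], who proposed thresholding basis pursuit. For Gaussian designs they give order-wise conditions under which no true entry is missed, and they remove false positives by a regression on further measurements. Ndaoud and Tsybakov [14] recover the support in polynomial time by sample splitting and debiasing. The exact recovery boundary in the Gaussian sequence model is given in [4].

### C. Contributions

- For every fixed design satisfying the assumptions of [21], and Gaussian noise, the $s$ largest entries of the error obey (2) with $|\mathcal S|\le s$ and *with $\delta$ deleted* (Theorem IV.1). This is false for general subgaussian noise (Proposition III.3).
- For i.i.d. designs with $p/n$ large, $\hat\beta_c$ is close in ℓ∞-norm to a soft thresholding of $\beta^*+\sigma X^Tw/n$, simultaneously for all $c\in[\|\beta^*\|_1,\infty]$ (Theorem IV.2). In particular,
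$$\sup_{c\ge\|\beta^*\|_1}\|\hat\beta_c-\beta^*\|_\infty\le 8\sigma\sqrt{\frac{\log p}{n}}.$$
The design may be subgaussian if the noise is Gaussian, and the noise may be arbitrary if the design is Gaussian.
- Thresholding restores the minimax rates (Corollaries 1 and 2), and ranking the entries recovers the support at the optimal constant (Corollary 3). No second sample, refitting, or debiasing is needed.

## II. Notation and Basic Definitions

The $j$-th column of $X$ is $X_j$, and $\mathcal B_1$ is the unit ℓ₁-ball. The vector $v_{\mathcal S}$ agrees with $v$ on $\mathcal S$ and vanishes elsewhere. We write

$$\|v\|_{(s)}:=\max_{|\mathcal S|\le s}\|v_{\mathcal S}\|_2 .$$

The maps $\mathrm{soft}_\rho(x):=\mathrm{sign}(x)(|x|-\rho)_+$ and $\mathrm{hard}_\rho(x):=x\mathbf 1\{|x|>\rho\}$ act entrywise. For $q=0$, $\|v\|_q^q$ means the number of non-zero entries. The standard normal distribution function is $\Phi$, and

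$$L:=\log p,\qquad \ell:=\log(p/n).$$

The letter $C$ denotes positive constants that may change between occurrences and depend only on the subgaussian norm $\alpha$ of the design. Standard concentration inequalities [19] are used freely.

**Definition II.1** (Relaxed RSC [21])**.** Let $\mathcal F:=c\mathcal B_1-\beta^*$. The $(\mu,t_n)$-relaxed RSC condition holds if $\|Xv\|_2^2\ge n\mu\|v\|_2^2$ for all $v\in\mathcal F$ with $\|v\|_2>t_n$. We take $\mu\le1$.

Three published results are needed for random designs.

**Proposition II.1.**

1) *([11]) If $p\ge16n$ and the rows of $X$ are i.i.d., isotropic, and subgaussian, then with probability at least $1-2e^{-n/C}$,*
$$\sqrt n\,\|v\|_2\le C\big(\|Xv\|_2+\sqrt\ell\,\|v\|_1\big)\quad\text{for all }v\in\mathbb R^p.\tag{3}$$

2) *(ε-net theorem [3]) Draw $m\ge\max\{n+1,8/\pi_0\}$ i.i.d. points in $\mathbb R^n$. With probability at least $1-2(2em/(n+1))^{n+1}2^{-\pi_0m/2}$, every open half-space of probability greater than $\pi_0$ contains one of them.*

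3) *(Cramér's moderate deviations [17, Chs. 2–3]) Let $x$ have i.i.d. subgaussian entries of mean zero and variance one. If $\|a\|_2=1$, $t\ge1$, and $t^3\|a\|_\infty\le1/C$, then $\mathbb P\{\langle a,x\rangle>t\}\ge(1-\Phi(t))/2$.*

## III. The Pure-Noise Lasso

In this section the design is fixed and $c$ is finite. We write $\Delta:=\hat\beta_c-\beta^*$.

### A. Definition and Two Properties

**Definition III.1.** A *pure-noise lasso* is any

$$\hat\nu\in\arg\min\{\|\sigma w-Xv\|_2:v\in\delta\mathcal B_1\}.$$

It spends the whole slack on fitting the noise. Subtracting it from $\Delta$ cancels $\delta$ exactly.

**Proposition III.1.** *If $\|\sigma X^Tw\|_\infty\le n\lambda_0$, then for every $\mathcal S$,*

$$\frac1n\|X(\Delta-\hat\nu)\|_2^2\le2\lambda_0\big(\|\Delta_{\mathcal S}\|_1+\|\beta^*_{\mathcal S^c}\|_1\big).$$

*Proof.* Put $r:=\sigma w-X\hat\nu$ and $M:=\|X^Tr\|_\infty$. The optimality of $\hat\nu$ gives $\langle r,X\hat\nu\rangle=M\delta$. Since $\langle r,X\hat\nu\rangle\le\langle\sigma w,X\hat\nu\rangle\le n\lambda_0\delta$, we have $M\le n\lambda_0$ if $\delta>0$. This also holds if $\delta=0$, as then $r=\sigma w$.

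Since $\hat\nu\in\delta\mathcal B_1\subseteq\mathcal F$, the optimality of $\Delta$ gives $\langle\sigma w-X\Delta,X(\Delta-\hat\nu)\rangle\ge0$. Hence

$$\|X(\Delta-\hat\nu)\|_2^2\le\langle r,X(\Delta-\hat\nu)\rangle\le M(\|\Delta\|_1-\delta).$$

As in [21, Proposition V.2], the triangle inequality shows that

$$\|v\|_1-\delta\le2\big(\|v_{\mathcal S}\|_1+\|\beta^*_{\mathcal S^c}\|_1\big)\quad\text{for all }v\in\mathcal F.\tag{4}$$

Taking $v=\Delta$ finishes the proof. □

The vector $\hat\nu$ may be long, but it has no heavy group of entries. From now on, for a given $\tau>0$, let

$$\lambda_0:=\sigma\sqrt{2(1+\tau)L/n}.$$

**Proposition III.2.** *Let $w$ be standard normal, $p\ge5$, and $1\le s\le p$. Under the $(\mu,t_n)$-relaxed RSC condition, with probability at least $1-p^{-\tau}$,*

$$\|\hat\nu\|_{(s)}\le2t_n+3\lambda_0\sqrt{s/\mu}.$$

*Proof.* Every $v\in\delta\mathcal B_1\subseteq\mathcal F$ satisfies $\|v\|_2\le t_n+\|Xv\|_2/\sqrt{n\mu}$. So for each unit vector $a$,

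$$\max_{v\in\delta\mathcal B_1}\ \min_{\|m\|_2\le1/\sqrt{n\mu}}\big(\langle a,v\rangle-\langle m,Xv\rangle\big)\le t_n .$$

By the minimax theorem, there is a deterministic $m_a$ with $\|m_a\|_2\le1/\sqrt{n\mu}$ such that $\langle a,v\rangle\le t_n+\langle m_a,Xv\rangle$ on $\delta\mathcal B_1$.

Now $X\hat\nu$ is the projection of $\sigma w$ onto the symmetric convex set $\delta X\mathcal B_1$. Thus $\langle m_a,X\hat\nu\rangle$ is an odd, $\sigma/\sqrt{n\mu}$-Lipschitz function of $w$. It has mean zero, so by Gaussian concentration it exceeds $\lambda_0\sqrt{2s/\mu}$ with probability at most $p^{-2s(1+\tau)}$.

Let $a$ range over $1/2$-nets of the unit spheres of all $s$-dimensional coordinate subspaces. This takes at most $(5p)^s\le p^{2s}$ points, and $\|\hat\nu\|_{(s)}\le2\max_a\langle a,\hat\nu\rangle$. A union bound gives the claim. □

### B. Discussions

The bound (2) holds for all centered subgaussian noise. Proposition III.2 does not: skewed noise can put a constant error into a single entry, even on a well-conditioned design.

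**Proposition III.3.** *Let $n=p=m+1$, with standard basis $e_0,\dots,e_m$, and let*

$$X_0=\sqrt{n/2}\,\Big(e_0+m^{-1/2}\sum_{i\ge1}e_i\Big),\qquad X_i=\sqrt n\,e_i\quad(i\ge1).$$

*Let $\beta^*=0$ and $c=\sigma m/(5\sqrt n)$. Let the $w_i$ be i.i.d., equal to $2$ with probability $1/3$ and to $-1$ otherwise. Then the $(1/4,0)$-relaxed RSC condition holds, but $(\hat\beta_c)_0\to-\sqrt2\sigma/10$ in probability as $n\to\infty$.*

*Proof.* The eigenvalues of $X^TX/n$ are $1$ and $1\pm1/\sqrt2$. This gives the RSC condition and the uniqueness of $\hat\beta_c$.

We look for $b=\sqrt n\hat\beta_c/\sigma$ with $b_0=x\sqrt{2m}$ and $b_i=(2-x-\lambda)\mathbf 1\{w_i=2\}$ for $i\ge1$. Let $f$ be the fraction of indices $i\ge1$ with $w_i=2$. The optimality conditions hold with multiplier $\lambda$ if $x<0$, $|1+x|<\lambda<2-x$, and

$$\frac{w_0}{\sqrt m}-x+f\lambda-(1-f)(1+x)=-\lambda\sqrt{\frac2m},\qquad f(2-x-\lambda)-x\sqrt{\frac2m}=\frac15 .$$

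This linear system converges in probability to the non-singular system $\lambda-5x=2$, $\lambda+x=7/5$. Its solution $(x,\lambda)=(-1/10,3/2)$ satisfies the inequalities strictly. □

## IV. Main Results and Their Implications

The first theorem concerns fixed designs.

**Assumption 1.** *The noise $w$ is standard normal. The design is deterministic, with $p\ge5$ and $\|X_j\|_2^2\le n$ for all $j$.*

**Assumption 2.** *We have $\|\beta^*\|_1\le c<\infty$, and the $(\mu,t_n)$-relaxed RSC condition holds.*

**Theorem IV.1.** *Under Assumptions 1 and 2, for any $1\le s\le p$ and $|\mathcal S|\le s$, with probability at least $1-3p^{-\tau}$,*

$$\|\hat\beta_c-\beta^*\|_{(s)}\le4t_n+\frac{8\lambda_0\sqrt s}{\mu}+\sqrt{\frac{2\lambda_0\|\beta^*_{\mathcal S^c}\|_1}{\mu}} .$$

*Proof.* See Section V-A. □

**Corollary 1.** *Suppose also that $\|\beta^*\|_q^q\le C_q$ for some $q\in[0,1]$ and $C_q>0$, that $s:=\lceil C_q\lambda_0^{-q}\rceil\le p$, and that $t_n\le\lambda_0\sqrt s/\mu$. Let $K:=14\lambda_0/\mu$. With probability at least $1-3p^{-\tau}$,*

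$$\|\mathrm{hard}_{2K}(\hat\beta_c)-\beta^*\|_2^2\le27sK^2 .$$

*Proof.* See Section V-C. □

For constant $\mu$ and $\tau$, and $1\le C_q\lambda_0^{-q}\le p^{1-\epsilon}$, this bound has the minimax order $C_q(\sigma^2L/n)^{1-q/2}$ of [15].

*Remark.* Let $\beta^*$ be $s$-sparse, let $n\ge CsL$, and let $X$ satisfy (3). By (4), Assumption 2 holds with constant $\mu$ and $t_n=O(\delta\sqrt{L/n})$. After thresholding, a slack of order $\sigma\sqrt s$ is therefore free. The bound (2) allows only a slack of order $\sigma s\sqrt{L/n}$.

For i.i.d. designs, the restriction on the slack disappears.

**Assumption 3.** *We have $p\ge16n$, and one of the following holds.*

- *(G) The entries of $X$ are i.i.d. standard normal, and $w$ is a deterministic vector with $\|w\|_2^2=n$.*
- *(S) The entries of $X$ are i.i.d., with mean zero, variance one, and subgaussian norm at most $\alpha$. The noise $w$ is standard normal and independent of $X$.*

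By conditioning, (G) covers any noise independent of $X$, with $\sigma$ its root mean square. Define

$$\omega:=\frac{\log\ell}{\ell},\qquad \eta^2:=\frac Ln+\sum_j\min\Big\{\frac{(\beta_j^*)^2}{\sigma^2},\frac Ln\Big\},\qquad \theta:=\begin{cases}\sqrt{\omega+\eta}&\text{under (G)},\\ \sqrt\ell\,(\omega+\eta)&\text{under (S)}.\end{cases}$$

If $\beta^*$ is $s$-sparse, then $\eta^2\le(s+1)L/n$.

**Theorem IV.2.** *There are constants $C_1,C_2$, depending only on $\alpha$, with the following property. Suppose that Assumption 3 holds, that $\theta\le1/C_1$, and, under (S), that $n\ge C_1L^9$. With probability at least $1-1/p$, simultaneously for all $c\in(0,\infty]$ with $c\ge\|\beta^*\|_1$,*

$$\hat\beta_c=\mathrm{soft}_{\rho_c}\Big(\beta^*+\frac\sigma nX^Tw+\xi_c\Big),\qquad\|\xi_c\|_\infty\le C_2\,\theta\,\sigma\sqrt{\frac Ln}.\tag{5}$$

*Here $\rho_c=\sigma\sqrt{2\ell/n}$ if $X\hat\beta_c=y$, and otherwise*

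$$\sigma\sqrt{2\ell/n}\le\rho_c\le\|\sigma X^Tw/n+\xi_c\|_\infty .$$

*On the same event, $\|\hat\beta_c-\beta^*\|_\infty\le8\sigma\sqrt{L/n}$ for all such $c$.*

*Proof.* See Section V-B. □

Thus the effective threshold stops decreasing at $\sigma\sqrt{2\log(p/n)/n}$, however large the radius is.

**Corollary 2.** *Let $K:=8\sigma\sqrt{L/n}$. On the event of Theorem IV.2, for all $c\ge\|\beta^*\|_1$ and $q\in[0,2]$,*

$$\|\mathrm{hard}_{2K}(\hat\beta_c)-\beta^*\|_2^2\le9\sum_j\min\{(\beta_j^*)^2,K^2\}\le9\|\beta^*\|_q^q\,K^{2-q}.$$

*Proof.* See Section V-C. □

The choice $c=\infty$ requires no information on $\|\beta^*\|_1$. Since the perturbation in (5) is of lower order when $\theta\to0$, exact constants can also be read off.

**Corollary 3.** *Let $\beta^*$ have exactly $s\ge1$ non-zero entries, and let $p/n\to\infty$. Assume either (G) and $sL=o(n)$, or (S) and $sL\ell+L^9=o(n)$. Fix $\epsilon\in(0,1)$, and put*

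$$a_*:=\frac{\sigma}{\sqrt n}\big(\sqrt{2\log p}+\sqrt{2\log s}\big).$$

1) *If every non-zero entry of $\beta^*$ has modulus at least $(1+\epsilon)a_*$, then with probability tending to one, for all $c\ge\|\beta^*\|_1$, the $s$ entries of $\hat\beta_c$ of largest modulus form the support of $\beta^*$.*
2) *Under (S), if the support is uniformly distributed and the non-zero entries equal $(1-\epsilon)a_*$, then every estimator of the support fails with probability tending to one.*

*Proof.* See Section V-D. □

## V. Proofs

### A. Proof of Theorem IV.1

With probability at least $1-2p^{-\tau}$, we have $\|\sigma X^Tw\|_\infty\le n\lambda_0$. We work on the intersection of this event with that of Proposition III.2. Put

$$d:=\|\Delta-\hat\nu\|_2,\qquad a:=\frac{\lambda_0\sqrt s}{\mu},\qquad B:=\frac{2\lambda_0\|\beta^*_{\mathcal S^c}\|_1}{\mu},\qquad N:=2t_n+3a,$$

so that $\|\hat\nu\|_{(s)}\le N$.

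Both $\Delta$ and $-\hat\nu$ lie in the convex set $\mathcal F$, so the relaxed RSC condition applies to $(\Delta-\hat\nu)/2$. If $d>2t_n$, that condition and Proposition III.1 give $d^2\le2a(d+N)+B$. This implies $(d-a)^2\le(a+N)^2+B$. Hence $d\le2a+N+\sqrt B$, which is also true if $d\le2t_n$. The theorem follows from $\|\Delta\|_{(s)}\le d+N$. □

### B. Proof of Theorem IV.2

We freeze one coefficient and study the dual solution of the remaining problem. Leaving out a column is a standard device (see, e.g., [7]). The difficulty here is that neither the primal nor the dual problem is strongly convex at interpolation. We use instead the shape of the dual feasible set, together with monotonicity in the frozen coefficient.

Rescale by $A:=X/\sqrt n$ and $b^*:=\sqrt n\beta^*/\sigma$, and write $y=Ab^*+w$ for the rescaled sample. Under (G), replace $(X,w)$ by $(OX,Ow)$, with $O$ a Haar orthogonal matrix. This changes neither (1) nor $X^Tw$, and makes $w$ uniform on its sphere and independent of $X$. Put

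$$g:=A^Tw,\quad \bar w:=\frac{w}{\|w\|_2},\quad T:=\sqrt{2\ell},\quad T_\pm:=(1\pm\omega)T,\quad T_\lambda:=\max\{\lambda,T\},$$

$$\mathcal P_j:=\{u\in\mathbb R^n:|\langle A_i,u\rangle|\le1\text{ for all }i\ne j\},\qquad \mathcal S:=\{i:|b_i^*|>\sqrt L\}.$$

By the definition of $\eta$, each of $L$, $|\mathcal S|L$, and $\|b^*_{\mathcal S^c}\|_2^2$ is at most $n\eta^2$. Also $\eta\le\theta$ and $\theta\sqrt L\ge1$. The constant $C_1$ is chosen last, so $\ell$, $n/L$, and $1/\theta$ may be assumed to exceed any given constant.

Let $x$ be distributed as a column of $X$. Each normalized $\langle a,x\rangle$ is centered, with variance one and bounded fourth moment. The Paley–Zygmund inequality, applied to its positive part, gives a constant $\alpha_0\in(0,1]$ with

$$\mathbb P\{\langle a,x\rangle\ge\alpha_0\|a\|_2\}\ge\alpha_0\quad\text{for all }a\in\mathbb R^n.\tag{6}$$

Let $\phi(t):=t^2/2$ under (G), and $\phi(t):=\alpha_0t/(4T)$ under (S). In both cases,

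$$t^2/2\ge\phi(t)-\omega\quad\text{for all }t\ge0.\tag{7}$$

**Proposition V.1.** *There is an event $\mathcal E$ of probability at least $1-Cp^{-2}$ on which the following hold.*

1) *Inequality (3) holds, and*
$$\max_j\big|\|A_j\|_2^2-1\big|\le C\eta,\qquad\|g\|_\infty\le3\sqrt L,\qquad\|Ab^*_{\mathcal S^c}\|_2\le2\eta\sqrt n,$$
$$\big|\|w\|_2-\sqrt n\big|\le C\sqrt L,\qquad\|\bar w\|_\infty\le C\sqrt{L/n}.$$
2) *$\|\mathrm{soft}_{T_+}(X^T\bar w)\|_2\le C(\omega+\eta)\sqrt n$.*
3) *Every $\mathcal P_j$ is bounded, and every $U\in(T/\sqrt n)\mathcal P_j$ satisfies*
$$1-\langle\bar w,U\rangle\ge\phi(\|U-\bar w\|_2)-C\omega .$$

*Proof.* Part 1) follows from Proposition II.1, Bernstein's inequality, and Gaussian and spherical tail bounds.

For part 2), condition on a $w$ with $\|\bar w\|_\infty\le C\sqrt{L/n}$, and let $Z:=\langle x,\bar w\rangle$. Choose a constant $a\in(0,1]$ with $\mathbb Ee^{2aZ^2}\le2$. We have $\mathbb Ee^{\pm T_+Z}\le2e^{T_+^2/2}$. This is clear under (G). Under (S), the logarithm of the left side is at most $T_+^2/2+CT_+^3\|\bar w\|_\infty$, and $n\ge C_1L^9$.

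Splitting at $|Z|=T_+$ and $|Z|=T_+/a$ shows that

$$e^{a(|Z|-T_+)_+^2}\le1+e^{T_+(|Z|-T_+)}+e^{2aZ^2-T_+^2/a}.$$

The right side has mean at most $1+6e^{-T_+^2/2}\le1+6n/(p\ell^2)$. By the independence of the columns and Markov's inequality, with probability at least $1-p^{-2}$,

$$a\,\|\mathrm{soft}_{T_+}(X^T\bar w)\|_2^2\le6n/\ell^2+2L .$$

For part 3), we compare a random polytope with the tails of its generating distribution, an idea used in [6], [13]. Apply the ε-net theorem to the columns other than $X_j$, with $\pi_0:=32\ell e^{-\ell}$. Outside an event of probability $2pe^{-n\ell}$, for all $j$,

$$\mathbb P_x\{\langle v,x\rangle>1\}\le\pi_0\quad\text{for all }v\in\mathcal P_j/\sqrt n.\tag{8}$$

By (6), this forces $\alpha_0\|v\|_2\le1$, so $\mathcal P_j$ is bounded. Write $U=Tv$, and note that

$$1-\Phi(T_-)\ge\ell^{3/2}e^{-\ell}/C>2\pi_0/\alpha_0 .$$

Under (G), (8) gives $T_-\|v\|_2\le1$, so $\|U\|_2^2\le1+C\omega$. The claim then follows from the identity

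$$2(1-\langle\bar w,U\rangle)=\|U-\bar w\|_2^2+1-\|U\|_2^2.\tag{9}$$

Under (S), write $v=f+f'$, where $f$ keeps the entries of modulus at most $T^{-7}$. If $\|f\|_2\ge T^{-3}$, then Cramér's theorem applies to $f/\|f\|_2$ at level $T_-$. By (6) and independence,

$$\mathbb P_x\{\langle v,x\rangle>T_-\|f\|_2+\alpha_0\|f'\|_2\}\ge\frac{\alpha_0}{2}(1-\Phi(T_-))>\pi_0,$$

so $T_-\|f\|_2+\alpha_0\|f'\|_2\le1$ by (8). If $\|f\|_2<T^{-3}$, this sum is at most $1+T^{-2}$. In both cases $\|Tf\|_2\le1+3\omega-\alpha_0\|f'\|_2$, and therefore

$$\|Tf\|_2^2\le1+C\omega-\alpha_0\|f'\|_2 .$$

Moreover, $\|f'\|_1\le T^7\|f'\|_2^2\le T^7\|f'\|_2/\alpha_0$. Since $n\ge C_1L^9$,

$$|\langle\bar w,Tf'\rangle|\le CT^8\sqrt{L/n}\,\|f'\|_2\le\alpha_0\|f'\|_2/4 .$$

Applying (9) to $Tf$, and then (7), we obtain

$$1-\langle\bar w,U\rangle\ge\frac12\|Tf-\bar w\|_2^2+\frac{\alpha_0}4\|f'\|_2-C\omega\ge\phi\big(\|Tf-\bar w\|_2+\|Tf'\|_2\big)-C\omega .$$

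The triangle inequality finishes the proof. □

Now freeze the $j$-th coefficient at $b_j^*+h$, and put

$$\zeta:=w-hA_j,\qquad z(h):=\sum_{i\ne j}b_i^*A_i+\zeta .$$

For $\lambda>0$, let $u_\lambda=u_\lambda(j,h)$ be the projection of $z(h)/\lambda$ onto $\mathcal P_j$. It is characterized by

$$\langle z(h)-\lambda u_\lambda,u'-u_\lambda\rangle\le0\quad\text{for all }u'\in\mathcal P_j.\tag{10}$$

It depends only on $\zeta$ and on the matrix $X_{-j}$ of the other columns. Let $H:=\lceil10\sqrt L\rceil$.

**Proposition V.2.** *On $\mathcal E$, for all $j$, $|h|\le H$, and $0<\lambda\le5\sqrt L$,*

$$\|T_\lambda u_\lambda-\zeta\|_2\le C\theta\sqrt n\qquad\text{and}\qquad\|u_\lambda\|_2\le\sqrt n .$$

*Proof.* Write $u=u_\lambda$. By part 1) of Proposition V.1,

$$z(h)=Ab^*_{\mathcal S\setminus\{j\}}+\sqrt n(\bar w+r),\qquad\|r\|_2\le C\eta .$$

By (10), $z(h)-\lambda u$ is normal to $\mathcal P_j$ at $u$. So it equals $Ab$ for some $b$ with $b_j=0$ and $b_i\langle A_i,u\rangle=|b_i|$ for all $i$. For $v:=b-b^*_{\mathcal S\setminus\{j\}}$, this and part 2) give

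$$\langle Av,u\rangle\ge\|v\|_1-2\sqrt{|\mathcal S|}\,\|v\|_2,\qquad\langle Av,\sqrt n\,\bar w\rangle\le T_+\|v\|_1+C(\omega+\eta)\sqrt n\,\|v\|_2 .$$

We have $T_\lambda\sqrt{|\mathcal S|}\le5\eta\sqrt n$. Using (3), we get for every $\kappa\in[0,1]$

$$\langle Av,\sqrt n\,\bar w-(1+\kappa)T_\lambda u\rangle\le-\kappa T\|v\|_1+C(\omega+\eta)\big(T\|v\|_1+\sqrt n\|Av\|_2\big).$$

Choose $\kappa:=C(\omega+\eta)$, with $C$ large enough that the right side is at most $\kappa\sqrt n\|Av\|_2$ and that $\|r\|_2\le\kappa$. We may assume $\kappa\le1/2$.

Put $U:=T_\lambda u/\sqrt n$, $D:=\|U-\bar w\|_2$, and $\gamma:=\lambda/T_\lambda\in(0,1]$. Then

$$V:=Av/\sqrt n=(1-\gamma)\bar w+\gamma(\bar w-U)+r,$$

and the preceding inequality gives

$$\langle V,\bar w-U\rangle\le\kappa\|V\|_2(1+\|U\|_2)\le\kappa(2+\gamma D)(2+D).$$

Expanding both sides, we find

$$(1-\gamma)(1-\langle\bar w,U\rangle)+\gamma D^2/2\le5\kappa(1+D).$$

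If $\gamma<1$, then $T_\lambda=T$, so part 3) of Proposition V.1 applies to $U$. Together with (7), this yields $\phi(D)\le C\kappa(1+D)$ for every $\gamma$. Thus $D\le C\sqrt\kappa$ under (G). Under (S), $T\kappa\le C\theta$ is small, so $D\le CT\kappa$. In both cases $D\le C\theta$. The claims follow because $\|\zeta-\sqrt n\,\bar w\|_2\le C\sqrt L$ and $T\ge2$. □

The next step gains a factor $\sqrt{L/n}$ in the direction $A_j$, although $\zeta$ depends on $A_j$.

**Proposition V.3.** *With probability at least $1-Cp^{-2}$, the event $\mathcal E$ occurs and the following holds for all $j$ and all integers $|h|\le H$. The limit $u_0:=\lim_{\lambda\downarrow0}u_\lambda$ exists and satisfies (10) with $\lambda=0$, and*

$$\big|T_\lambda\langle A_j,u_\lambda\rangle-(g_j-h)\big|\le C\theta\sqrt L\quad\text{for all }\lambda\in[0,5\sqrt L].\tag{11}$$

*Proof.* Fix $j$ and $h$. We first show that every unit vector $v$ that is a measurable function of $(\zeta,X_{-j})$ satisfies

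$$\mathbb P\big(\mathcal E\cap\{|\langle v,X_j\rangle|>C\sqrt L\}\big)\le p^{-7}.\tag{12}$$

On $\mathcal E$ we have $\|A_j\|_2\le2$.

Under (S), given $X$, the law of $\zeta$ is $N(-hA_j,I)$. When $\|A_j\|_2\le2$, its density with respect to $N(0,I)$ has second moment at most $e^{4H^2}$. By the Cauchy–Schwarz inequality, the probability in (12) at level $t$ is at most

$$e^{2H^2}\,\mathbb P\{|\langle v(w,X_{-j}),X_j\rangle|>t\}^{1/2}\le2e^{2H^2-t^2/C},$$

since $X_j$ is independent of $(w,X_{-j})$. This proves (12) under (S).

Under (G), the pair $(\zeta,X_j)$ is rotation invariant and independent of $X_{-j}$. Let $X_j^\perp$ be the component of $X_j$ orthogonal to $\zeta$. Given $\zeta$, $X_{-j}$, and $\|X_j^\perp\|_2$, it is uniform on a sphere in $\zeta^\perp$. If the radius is at most $2\sqrt n$, then $|\langle v,X_j^\perp\rangle|>t$ has probability at most $2e^{-t^2/C}$. On $\mathcal E$ we have $\|\zeta\|_2\ge\sqrt n/2$, so the component along $\zeta$ has length at most $2(|g_j|+4H)\le C\sqrt L$. This proves (12) under (G).

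To make the bound uniform in $\lambda$, add the inequalities (10) for $0<\lambda'<\lambda$. After rearranging,

$$\|u_{\lambda'}-u_\lambda\|_2^2\le\frac{\lambda-\lambda'}{\lambda+\lambda'}\big(\|u_{\lambda'}\|_2^2-\|u_\lambda\|_2^2\big).\tag{13}$$

Group the rational $\lambda\in(0,5\sqrt L]$ with $\|u_\lambda\|_2\le\sqrt n$ according to the pair

$$\big(\lfloor\sqrt n\,T_\lambda\rfloor,\ \lfloor25L\|u_\lambda\|_2^2\rfloor\big).$$

There are at most $p^3$ groups. By (13), the vectors $d_\lambda:=T_\lambda u_\lambda-\zeta$ of one group are within distance $2$ of each other. Represent each group by its first member in a fixed enumeration of the rationals. The representatives are measurable functions of $(\zeta,X_{-j})$.

Apply (12) to the directions of their vectors $d_\lambda$, and take a union bound over at most $p^5$ choices of $j$, $h$, and group. By Proposition V.2 and continuity in $\lambda$,

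$$|\langle A_j,d_\lambda\rangle|\le C\theta\sqrt L+4\quad\text{for all }\lambda\in(0,5\sqrt L].$$

Since $|\langle A_j,\zeta\rangle-(g_j-h)|\le C\eta H$, this gives (11) for $\lambda>0$.

Finally, $\|u_\lambda\|_2$ is bounded, and it is monotone by (13). Hence (13) shows that $u_\lambda$ converges as $\lambda\downarrow0$. Both (10) and (11) pass to the limit. □

For $\lambda\ge0$, call $\hat b$ a *$\lambda$-solution* if some $u$ satisfies

$$y-A\hat b=\lambda u,\qquad A^Tu\in\partial\|\hat b\|_1 .$$

For $\lambda>0$, these are the minimizers of $\frac12\|y-Ab\|_2^2+\lambda\|b\|_1$. For $\lambda=0$, they are the solutions of basis pursuit.

**Proposition V.4.** *On the event of Proposition V.3, every $\lambda$-solution with $0\le\lambda\le5\sqrt L$ has the form*

$$\hat b=\mathrm{soft}_{T_\lambda}(b^*+g+\xi),\qquad\|\xi\|_\infty\le C\theta\sqrt L\le\sqrt L .$$

*Proof.* Fix $j$ and put $\hat h:=\hat b_j-b_j^*$. Since $z(\hat h)-\lambda u=\sum_{i\ne j}\hat b_iA_i$, the vector $u\in\mathcal P_j$ satisfies (10) at $\hat h$. Adding this inequality to (10) at an integer $|h|\le H$ gives

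$$(h-\hat h)\big(\langle A_j,u_\lambda(j,h)\rangle-\langle A_j,u\rangle\big)\le0.\tag{14}$$

Let $E$ be the right side of (11). We may assume $E+1\le\sqrt L$. If $\hat h\ge H$, then (14) and (11) at $h=H-1$ give

$$T_\lambda\langle A_j,u\rangle\le g_j-H+1+E\le-6\sqrt L<-T_\lambda,$$

contradicting $|\langle A_j,u\rangle|\le1$. The case $\hat h\le-H$ is symmetric.

Hence there are integers $h_-<\hat h<h_+$ in $[-H,H]$, each within distance one of $\hat h$. Applying (14) and (11) to both shows that

$$T_\lambda\langle A_j,u\rangle=g_j-\hat h+\xi_j,\qquad|\xi_j|\le E+1 .$$

Thus $b_j^*+g_j+\xi_j-\hat b_j\in T_\lambda\,\partial|\hat b_j|$, which characterizes soft thresholding. □

It remains to return to (1). Let $\hat b$ be the rescaled $\hat\beta_c$, and let $c'$ be the rescaled radius. The matrix $A$ has rank $n$, because $\mathcal P_j$ is bounded.

If $A\hat b=y$, then $\hat b$ is a $0$-solution, and Proposition V.4 applies with threshold $T$. Otherwise, the optimality conditions show that $\|\hat b\|_1=c'$ and that $\hat b$ is a $\lambda$-solution with $\lambda=\|A^T(y-A\hat b)\|_\infty>0$.

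Observe that if $t>\|g+\xi\|_\infty$, then $\mathrm{soft}_t(b^*+g+\xi)$ is either zero or has ℓ₁-norm less than $\|b^*\|_1$. In both cases its norm is less than $c'$. Since $\|g+\xi\|_\infty\le4\sqrt L$, this applies to the $5\sqrt L$-solutions. The ℓ₁-norm of a $\lambda$-solution is non-increasing in $\lambda$, so the multiplier of $\hat b$ is below $5\sqrt L$.

Proposition V.4 now gives (5), and the same observation gives $T_\lambda\le\|g+\xi\|_\infty$. In all cases the threshold is at most $4\sqrt L$, so $\|\hat b-b^*\|_\infty\le8\sqrt L$. □

### C. Proof of Corollaries 1 and 2

Consider hard thresholding at $2K$. If $|\Delta_j|\le K$, then entry $j$ is kept only when $|\beta_j^*|>K$, and discarded only when $|\beta_j^*|\le3K$. If $|\Delta_j|>K$, its error after thresholding is at most $|\Delta_j|+2K\le3|\Delta_j|$. Therefore

$$\|\mathrm{hard}_{2K}(\hat\beta_c)-\beta^*\|_2^2\le9\sum_j\min\{(\beta_j^*)^2,K^2\}+9\sum_{j:|\Delta_j|>K}\Delta_j^2.\tag{15}$$

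In Corollary 2 the last sum is empty, which proves it.

For Corollary 1, let $\mathcal S$ index the $s$ largest entries of $\beta^*$ in modulus. The remaining entries have modulus at most $\lambda_0$, so $\|\beta^*_{\mathcal S^c}\|_1\le s\lambda_0$ and $\|\beta^*_{\mathcal S^c}\|_2^2\le s\lambda_0^2$. Theorem IV.1 gives $\|\Delta\|_{(s)}\le K\sqrt s$. Fewer than $s$ entries of $\Delta$ can then exceed $K$ in modulus. The two sums in (15) are thus at most $2sK^2$ and $sK^2$. □

### D. Proof of Corollary 3

We use the units of Section V-B. The hypotheses imply $\theta\to0$. Each $g_j$ is centered normal with variance $1+o(1)$, conditionally on $X$ under (S). So, with probability tending to one,

$$\|g\|_\infty\le(1+o(1))\sqrt{2L},\qquad\max_{j:b_j^*\ne0}|g_j|\le\sqrt{2\log s}+o(\sqrt L).$$

In (5), the threshold and all arguments off the support then have modulus at most $(1+o(1))\sqrt{2L}$, uniformly in $c$. All arguments on the support have modulus at least $(1+\epsilon-o(1))\sqrt{2L}$. This proves part 1).

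Part 2) is the usual swapping argument. Under the uniform prior, maximum likelihood minimizes the probability of error. With probability tending to one, $\|A_i-A_k\|_2^2=2+o(1)$ uniformly over $i\ne k$. The Sudakov–Fernique inequality and Gaussian concentration then give an index $i$ in the support and an index $k$ outside it with

$$g_k-g_i\ge\sqrt{2L}+\sqrt{2\log s}-o(\sqrt L).$$

Let $a$ be the common value of the non-zero entries of $b^*$. Exchanging $i$ and $k$ changes the residual sum of squares by

$$a^2\|A_i-A_k\|_2^2-2a(g_k-g_i)<0 .$$

So the true support does not maximize the likelihood. □

## VI. Discussions

Proposition V.4 also describes the penalized lasso, which minimizes $\|y-X\beta\|_2^2/(2n)+\lambda\|\beta\|_1$. The representation (5) holds simultaneously for all $0<\lambda\le5\sigma\sqrt{L/n}$, with threshold $\max\{\lambda,\sigma\sqrt{2\ell/n}\}$. Because the statements are simultaneous, the radius or the penalty may be chosen from the data, provided that it falls in the stated range.

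The least-norm convention in (1) matters only once the lasso interpolates. It cannot be dropped from Theorem IV.2, since for $c=\infty$ any vector in the kernel of $X$ can be added to a minimizer. Theorem IV.1 holds for every minimizer.

The constants in Theorem IV.2 are not optimized, and $\theta$ decays only logarithmically in $p/n$. Its proof uses the independence of the columns. Whether every over-estimated radius can be repaired for designs with merely i.i.d. isotropic subgaussian rows is not settled here. For those designs, Theorem IV.1 covers slacks up to order $\sigma\sqrt s$.
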